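\documentclass[a4paper,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title[Markov models for stochastic Volterra equations]{Markov models for stochastic Volterra equations:\\ the latent dimension of path-dependent dynamics}
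\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Replacing the kernel of a stochastic Volterra equation (SVE) by a sum of exponentials produces a finite-dimensional Markov approximation. We prove a converse that covers nonlinear Markov models such as neural SDEs. The SVE has a single convolution kernel, subject to a mild integrability condition, a Lipschitz drift, and a continuous diffusion coefficient that does not vanish at the start. Suppose that a model with $N$ latent variables tracks the solution in mean square to accuracy $\eps$, and that $N$ and the condition number $\kappa$ of the model are polynomial in $1/\eps$. Then, for each $\eta>0$, a sum of $O(N\log^{2+\eta}(1/\eps))$ exponentials approximates the kernel to accuracy $O(\eps)$ on any shorter time interval. For rough fractional kernels such models need $N\gtrsim\log^2(1/\eps)$, which matches the known upper bound for Lipschitz coefficients. For scalar equations with a step kernel and bounded Lipschitz coefficients, the optimal error is of exact order $(N\log\kappa)^{-1/2}$ once $N$ is large and $\kappa$ exceeds a fixed power of $N$. This lower bound holds even for approximation in law.
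\end{abstract}

\maketitle

\section{Introduction}

Stochastic Volterra equations (SVEs) describe random systems whose evolution depends on their past through a kernel. Their solutions are in general not Markov processes, and so they are often replaced by solutions of stochastic differential equations (SDEs) with additional latent variables. The standard construction approximates the kernel by a sum of exponentials. These \textit{multifactor approximations} go back to \cite{CC98} and are analysed in \cite{AE19,Har19,AK24,BB23a,BB23b,CKP26}, among others. For the rough fractional kernel and Lipschitz coefficients, $O(\log^2(1/\eps))$ factors give mean-square accuracy $\eps$, see \cite{BB23a}.

A neural SDE is free to organize its latent variables in any other, nonlinear, way. Bergerhausen, Pr\"omel and Scheffels \cite{BPS24} introduced neural SVEs and compared them to neural SDEs on an equation with a step kernel. The neural SDE performed poorly, which they attribute to the Markov property. However, it is only the latent state that is Markov, and multifactor approximations show that the observed process can carry memory. The comparison therefore raises a quantitative question. How many latent variables does a Markov model need for a given SVE, and can a nonlinear model do substantially better than a sum of exponentials?

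In the present work, we answer this question up to logarithmic factors. The dimension $N$ alone cannot be bounded, because a real number can store arbitrarily many digits. We thus also record a condition number $\kappa$: the size of the latent state multiplied by the sensitivity of the future output to that state. Our main result, Theorem~\ref{thm:inverse}, concerns SVEs with one kernel, Lipschitz drift and initially non-vanishing noise (Assumption~\ref{ass}). It states that if any Markov model has mean-square error $\eps$, then on every shorter time interval a sum of
\[
O\big(\cC\log^{1+\eta}(\cC/\eps)\big),\qquad \cC:=N\log(N\kappa/\eps),
\]
exponentials approximates the kernel with error $O(\eps)$. The kernel need not be monotone, positive or continuous. For Lipschitz coefficients it follows that polynomially conditioned Markov models attain exactly the same algebraic convergence exponents as exponential sums (Corollary~\ref{cor:rates}).

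For two kernels used in the experiments of \cite{BPS24} we remove the logarithmic gap. For the rough fractional kernel, every Markov model satisfies $N\log(\kappa/\eps)\gtrsim\log^3(1/\eps)$ (Theorem~\ref{thm:rough}). Hence the order obtained in \cite{BB23a} is optimal among all polynomially conditioned models, and the lower bound also applies to the rough Heston model. For scalar equations with a step kernel and bounded Lipschitz coefficients, the optimal error is of order $(N\log\kappa)^{-1/2}$ when $N$ is large and $\kappa$ exceeds a fixed power of $N$ (Theorem~\ref{thm:step}). So nonlinearity does help, and for this kernel it saves precisely a factor of order $\log\kappa$ in dimension.

For \emph{linear} models, lower bounds in terms of Hankel singular values are classical, see \cite{AAK71,GLP90,Pel03}, and the related curse of memory is studied in \cite{LHEL22}. The closest recent result is due to Song \cite{Son26}, who proves the order $\log^2(1/\eps)$ for linear state-space forecasts of algebraic memory in discrete time. His nonlinear result constrains the contraction rate rather than the dimension. The inverse theorem of \cite{WLL24} shows that targets which are stably approximable by nonlinear recurrent networks have exponentially decaying memory, again without a bound on the dimension. A qualitative non-universality result for discretized neural SDEs appears in \cite{KLS26}. We are not aware of an earlier converse of the multifactor approximation for nonlinear Markov models.

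Several ingredients of our proofs have precedents. Counting the distinguishable states of a Lipschitz model is familiar from stable manifold widths \cite{CDPW22}, data-rate theorems \cite{NE04} and sequence modelling \cite{Zho26}. The small ball estimate in Lemma~\ref{lem:ball} combines a Gaussian barrier for controlled martingales, cf.\ \cite{AZ16}, with a determinant potential as used for self-normalized processes \cite{dKL04}. Storing data in the digits of a neuron goes back at least to \cite{SS95}, and storing only residues is a form of the binning idea of \cite{WZ76}.

\smallskip

\noindent\textbf{Organization of the paper:} Section~\ref{sec:main} defines Markov models and states the inverse theorem. The fractional kernel and the step kernel are treated in Section~\ref{sec:sharp}. The proofs are given in Appendices~\ref{app:main} and~\ref{app:sharp}.

\section{Markov models for stochastic Volterra equations}\label{sec:main}

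We work on a filtered probability space $(\Omega,\cF,(\cF_t)_{t\in[0,T]},\bP)$ with the usual conditions. It carries an $m$-dimensional $(\cF_t)$-Brownian motion $B$ and an $\cF_0$-measurable $\xi\in L^2(\Omega;\R^d)$. The filtration may contain further randomness. The target is a solution of the SVE
\begin{equation}\label{eq:SVE}
X_t=\xi g(t)+\int_0^tK(t-s)\mu(s,X_s)\dd s+\int_0^tK(t-s)\sigma(s,X_s)\dd B_s,\quad t\in[0,T].
\end{equation}

\begin{assumption}\label{ass}
The data in \eqref{eq:SVE} satisfy the following conditions.
\begin{enumerate}
\item[(i)] The function $g\colon[0,T]\to\R$ is continuous with $g(0)=1$. The kernel $K$ is real-valued and $\|K\|_{L^2(0,h)}\le Ch^\gamma$ for some $C,\gamma>0$ and all $h\in(0,T]$.
\item[(ii)] The coefficients $\mu\colon[0,T]\times\R^d\to\R^d$ and $\sigma\colon[0,T]\times\R^d\to\R^{d\times m}$ are continuous and of linear growth, and $\mu$ is Lipschitz.
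\item[(iii)] $X$ is a continuous adapted solution with $\sup_t\E|X_t|^2<\infty$, and $\bP(\sigma(0,\xi)\neq0)>0$.
\end{enumerate}
\end{assumption}

Here and below, ``Lipschitz'' refers to the space variable, uniformly in time. Neither uniqueness nor strong existence is assumed. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and we measure errors by
\[
\|X-Y\|_{[0,T]}:=\Big(\E\int_0^T|X_t-Y_t|^2\dd t\Big)^{1/2}.
\]
Constants $c,C>0$ may change from line to line. They depend only on $T,K,g,\mu,\sigma$, the law of $X$, and the fixed parameters of the statement at hand, and never on the approximating model.

\subsection{Markov models}

Let $W_1$ be the Wasserstein distance of order one on $\R^d$.

\begin{definition}\label{def:model}
Let $N\in\N$ and $\kappa\ge1$. The class $\cM(N,\kappa)$ of \emph{Markov models} with latent dimension $N$ and condition number $\kappa$ consists of the progressively measurable $\R^d$-valued processes $Y$ with $\sup_t\E|Y_t|^2<\infty$ and the following property. For each $t\in[0,T)$ there are an $\cF_t$-measurable $\R^N$-valued random variable $Z_t$, a probability kernel $p_t$ from $\R^N\times[t,T]$ to $\R^d$, and a number $G_t>0$ such that, for all $v\in[t,T]$ and $z,z'\in\R^N$,
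\begin{enumerate}
\item[(i)] $p_t(Z_t,v;\cdot)$ is the conditional law of $Y_v$ given $\cF_t$;
\item[(ii)] $W_1\big(p_t(z,v;\cdot),p_t(z',v;\cdot)\big)\le G_t|z-z'|$;
\item[(iii)] $G_t\,\E|Z_t|\le\kappa$.
\end{enumerate}
\end{definition}

After rescaling $Z_t$ we may always take $G_t=1$. The definition allows time dependence, jumps, additional noise and nonlinear readouts. Two examples follow from It\^o's formula and Gr\"onwall's lemma.

First, consider the neural SDE of \cite[Section~3.5]{BPS24},
\begin{equation}\label{eq:NSDE}
Z_t=L_\theta(\xi)g_\theta(t)+\int_0^t\mu_\theta(s,Z_s)\dd s+\int_0^t\sigma_\theta(s,Z_s)\dd B_s\in\R^{d_h},\qquad Y_t=\Pi_\theta(Z_t).
\end{equation}
Let $L\ge1$ bound the Lipschitz constants of $L_\theta,\mu_\theta,\sigma_\theta,\Pi_\theta$ and the sizes of $g_\theta$, $L_\theta(0)$, $\mu_\theta(\cdot,0)$, $\sigma_\theta(\cdot,0)$. With the state $(\xi,Z_t)$ we have $Y\in\cM(d+d_h,e^{CL^2})$.

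Second, let $Y_t=\pi(t,Z_t)$, where $\mathrm{d}Z_t=b(t,Z_t)\dd t+a(t,Z_t)\dd B_t$ in $\R^N$ has continuous coefficients with
\[
\langle z-z',b(t,z)-b(t,z')\rangle+|a(t,z)-a(t,z')|^2\le\lambda|z-z'|^2
\]
for some $\lambda\ge0$. Let $L\ge1$ bound the Lipschitz constant of $\pi$ and the sizes of $\pi(\cdot,0)$, $b(\cdot,0)$, $a(\cdot,0)$, $\|Z_0\|_2$. Then $Y\in\cM(N,CL^2e^{2\lambda T})$. In particular, fast mean reversion does not increase the condition number.

\subsection{Multifactor approximations}

An \textit{exponential sum of degree at most $n$} is a function $q(t)=\mathbf c^\top e^{\mathbf At}\mathbf b$ with $\mathbf A\in\R^{n\times n}$ and $\mathbf b,\mathbf c\in\R^n$. Thus complex exponents and polynomial factors are allowed. We set
\[
e_n(K,T):=\inf\big\{\|K-q\|_{L^2(0,T)}:\ q\text{ is an exponential sum of degree at most }n\big\}.
\]
If $K$ is replaced by $q$ in \eqref{eq:SVE}, the solution $X^q$ is a linear readout of a time-dependent SDE in dimension $d(n+1)$. The error bound in the next proposition is standard, cf.\ \cite{AK24}. We add that such a model is automatically well conditioned.

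\begin{proposition}\label{prop:direct}
Suppose Assumption~\ref{ass} and let $\sigma$ be Lipschitz. There are $\eps_0,C>0$ such that every exponential sum $q$ of degree at most $n\in\N$ with $\|K-q\|_{L^2(0,T)}\le\eps_0$ satisfies
\[
X^q\in\cM\big(d(n+1),C\sqrt n\big)\quad\text{and}\quad\|X-X^q\|_{[0,T]}\le C\|K-q\|_{L^2(0,T)}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{The inverse theorem}

Our main result reverses Proposition~\ref{prop:direct}.

\begin{theorem}\label{thm:inverse}
Suppose Assumption~\ref{ass}, and let $T'\in(0,T)$ and $\eta>0$. There is a constant $C$ such that the following holds for all $N\in\N$, $\kappa\ge1$ and $\eps\in(0,1/3]$. If some $Y\in\cM(N,\kappa)$ satisfies $\|X-Y\|_{[0,T]}\le\eps$, then
\[
e_n(K,T')\le C\eps\quad\text{for some}\quad n\le C\,\cC\log^{1+\eta}(\cC/\eps),\qquad\text{where }\ \cC:=N\log(N\kappa/\eps).
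\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~\ref{thm:step} below shows that the bound on $n$ is optimal up to the factor $\log^{1+\eta}(\cC/\eps)$. We obtain the following characterization of algebraic convergence rates.

\begin{corollary}\label{cor:rates}
Let \eqref{eq:SVE} be given on $[0,\infty)$. Suppose that, for every $T$, Assumption~\ref{ass} holds and $\sigma$ is Lipschitz on $[0,T]$. For $s>0$ the following are equivalent.
\begin{enumerate}
\item[(i)] For all $T>0$ and $s'\in(0,s)$ there is $A>0$ with $\inf_{Y\in\cM(N,N^A)}\|X-Y\|_{[0,T]}=O(N^{-s'})$.
\item[(ii)] For all $T>0$ and $s'\in(0,s)$ one has $e_n(K,T)=O(n^{-s'})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:direct} shows that (ii) implies (i). Assume (i), and apply Theorem~\ref{thm:inverse} on $[0,2T]$ with $\eta=1$ and $\eps=CN^{-s'}$. This gives $e_n(K,T)\le CN^{-s'}$ for some $n\le CN\log^3N$. Since $e_n$ is non-increasing and $s'<s$ is arbitrary, (ii) follows.
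\end{proof}

\begin{remark}
Two features of the setting cannot simply be dropped.

First, drift and noise share one kernel. Let $E(t)=e^{-t}$ and let $K_\mu\in L^2(0,T)$ be arbitrary. The Markov process $\int_0^tE(t-s)\dd B_s$ solves the SVE with $\mu(x)=x$, $\sigma=1$, drift kernel $K_\mu$ and noise kernel $E-K_\mu*E$.

Second, $X$ and $Y$ are compared path by path in a common filtration, as in the supervised problem of \cite{BPS24}. The process $B_{(t-\tau)^+}$ has the law of a one-dimensional diffusion, although its kernel $\mathbf 1_{(\tau,T]}$ is hard to approximate, by the proof of Theorem~\ref{thm:step}(iii).
\end{remark}

\section{Sharp rates}\label{sec:sharp}

\subsection{Rough fractional kernels}

For the kernel of rough volatility models, the logarithmic loss disappears.

\begin{theorem}\label{thm:rough}
Suppose Assumption~\ref{ass}, where $K(t)$ is a non-zero multiple of $t^{H-1/2}$ and $H\in(0,1/2)$. There are $c,\eps_0>0$ such that every $Y\in\cM(N,\kappa)$ with $\|X-Y\|_{[0,T]}\le\eps\le\eps_0$ satisfies
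\[
N\log(\kappa/\eps)\ge c\log^3(1/\eps).
\]
If $\sigma$ is Lipschitz and $A>0$, then the least $N$ for which $\cM(N,\eps^{-A})$ contains a model with error at most $\eps$ is of exact order $\log^2(1/\eps)$ as $\eps\to0$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

The first assertion allows $\sigma(x)=\nu\sqrt{|x|}$ with $\nu\ne0$. It therefore applies to every continuous weak solution of the rough Heston equation with a non-zero starting value, including the example in \cite[Section~3.2]{BPS24}. We claim no matching upper bound for this non-Lipschitz equation.

\subsection{Step kernels}

We now let $d=m=1$ and $g\equiv1$, and we consider
\begin{equation}\label{eq:step}
K=\alpha\mathbf 1_{[0,\tau]}+\beta\mathbf 1_{(\tau,T]},\qquad \alpha\neq0,\quad\beta\neq\alpha,\quad\tau\in(0,T).
\end{equation}
Let $\mathcal W_2(X,Y)$ be the Wasserstein distance of order two between the laws of $X$ and $Y$ on $L^2(0,T)$. If both processes live on the same space, then $\mathcal W_2(X,Y)\le\|X-Y\|_{[0,T]}$.

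\begin{theorem}\label{thm:step}
Suppose Assumption~\ref{ass} in the setting of \eqref{eq:step}.
\begin{enumerate}
\item[(i)] Every $Y\in\cM(N,\kappa)$, defined on any filtered probability space, satisfies
\[
\mathcal W_2(X,Y)\ge c\big(N\log(2N\kappa)\big)^{-1/2}.
\]
\item[(ii)] Let $\mu$ and $\sigma$ be bounded and Lipschitz. There are $N_0,A_0,C$ such that for all $N\ge N_0$ and $\kappa\ge N^{A_0}$ some $Y\in\cM(N,\kappa)$ satisfies
\[
\|X-Y\|_{[0,T]}\le C(N\log\kappa)^{-1/2}.
\]
It is a time-dependent Lipschitz readout of an $N$-dimensional SDE driven by $B$, with Lipschitz coefficients.
\item[(iii)] For $T'\in(\tau,T]$ one has $e_n(K,T')\ge cn^{-1/2}$ for all $n\in\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Part (ii) with $N=N_0$ and $\kappa\to\infty$ shows that no lower bound on the dimension alone can hold. By (ii) and (iii), the number $n$ in Theorem~\ref{thm:inverse} can be of order at least $N\log\kappa$.

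\begin{remark}
The equation in \cite[Section~3.5]{BPS24} has $\alpha=1$, $\beta=-1$, $\tau=T/4$, $\mu(x)=2-x$, $\sigma(x)=\sqrt{|x|}$ and a Gaussian initial value. By part (i), every neural SDE \eqref{eq:NSDE} satisfies
\[
\mathcal W_2(X,Y)\ge c\big(d_h(L^2+\log d_h)\big)^{-1/2},
\]
however it is trained. This gives a rigorous continuous-time form of the limitation observed there, valid also when the neural SDE is used as a generative model. The readout in part (ii) is nonlinear, and we do not claim that the particular architecture \eqref{eq:NSDE} attains the bound.
\end{remark}

\appendix

\section{Proofs of Proposition~\ref{prop:direct} and Theorem~\ref{thm:inverse}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:direct}]
We use a uniform Gr\"onwall inequality. Given $C_1$, choose $\lambda$ and $\eps_0$ with $C_1\int_0^Te^{-\lambda s}K(s)^2\dd s\le1/8$ and $C_1\eps_0^2\le1/8$. Then $C_1\int_0^Te^{-\lambda s}q(s)^2\dd s\le1/2$. Taking the supremum of $e^{-\lambda v}f(v)$ shows that, for bounded $f\ge0$,
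\begin{equation}\label{eq:gronwall}
f(v)\le a+C_1\int_t^vq(v-s)^2f(s)\dd s\ \text{ on }[t,T]\quad\Longrightarrow\quad f\le2e^{\lambda T}a.
\end{equation}
The Cauchy--Schwarz inequality and It\^o's isometry give the hypothesis for $f(v)=\E|X_v-X^q_v|^2$ with $t=0$ and $a=C\|K-q\|^2_{L^2(0,T)}$. This proves the error bound and a uniform bound on $\E|X_v^q|^2$.

Fix $t$ and let $\mathrm{d}U^q_s=\mu(s,X_s^q)\dd s+\sigma(s,X^q_s)\dd B_s$. The functions $q(v-\cdot)$, $v\ge t$, lie in a subspace of $L^2(0,t)$ of dimension at most $n$. Choose an orthonormal basis $(\phi_i)$ of this subspace, and let $Z_t$ consist of $\xi$ and the vectors $\int_0^t\phi_i\dd U^q$, padded with zeros. Then $\E|Z_t|^2\le Cn$, and
\[
X^q_v=F_vZ_t+\int_t^vq(v-s)\dd U_s^q,\qquad v\ge t,
\]
where $F_v$ is a linear map of norm at most $\sup|g|+\|q\|_{L^2(0,T)}$. Let $p_t(z,v;\cdot)$ be the law at time $v$ of the solution of this equation with $Z_t$ replaced by $z$. By \eqref{eq:gronwall}, Definition~\ref{def:model} holds with $G_t=C$.
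\end{proof}

The proof of Theorem~\ref{thm:inverse} has two parts. We first show that an accurate model forces finite sections of the Hankel operator of $K$ to have few large singular values. We then assemble an exponential sum from these sections. Singular values are always listed in decreasing order.

\subsection{An information inequality}

\begin{lemma}\label{lem:ball}
Let $\mathbb H$ be a separable Hilbert space and let $v\in L^2([t_0,t_1];\mathbb H)$ be deterministic. Let $(s_k)$ be the singular values of the operator $f\mapsto\int_{t_0}^{t_1}v(s)f(s)\dd s$ on $L^2(t_0,t_1)$. Let $\mathrm{d}V_s=b_s\dd s+a_s\cdot\mathrm{d}B_s$ with progressively measurable coefficients satisfying $|b_s|\le\sigma_1$ and $0<\sigma_0\le|a_s|\le\sigma_1$. Put $\varrho=\sigma_0^2/(4\sigma_1^2)$. For every $\theta>0$ and every $\cF_{t_0}$-measurable $\mathbb H$-valued $y$,
\[
\E\exp\Big(-\frac1{2\theta}\Big\|\int_{t_0}^{t_1}v\dd V-y\Big\|_{\mathbb H}^2\Big)\le e^{(t_1-t_0)/2}\prod_k\Big(1+\frac{2\sigma_1^2s_k^2}{\theta}\Big)^{-\varrho}.
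\]
\end{lemma}

\begin{proof}
Projecting onto the first $n$ left singular vectors only increases the left-hand side. Hence it suffices to treat $\mathbb H=\R^n$. Set
\[
A_s=\theta I+2\sigma_1^2\int_s^{t_1}v(r)v(r)^\top\dd r,\qquad x_s=\int_{t_0}^sv\dd V-y,
\]
and
\[
f_s=e^{-(s-t_0)/2}(\det A_s)^{-\varrho}\exp\big(-\tfrac12x_s^\top A_s^{-1}x_s\big).
\]
Write $w=v^\top A^{-1}x$ and $r=v^\top A^{-1}v\ge0$. By It\^o's formula, the drift of $f$ equals $f$ times
\[
-\tfrac12+2\varrho\sigma_1^2r-\sigma_1^2w^2-bw+\tfrac12|a|^2(w^2-r)\le-\tfrac12+\sigma_1|w|-\tfrac12\sigma_1^2w^2\le0.
\]
Thus $f$ is a non-negative supermartingale, and $\E f_{t_1}\le(\det A_{t_0})^{-\varrho}$. The claim follows because $A_{t_1}=\theta I$ and $A_{t_0}$ has the eigenvalues $\theta+2\sigma_1^2s_k^2$.
\end{proof}

By continuity and Assumption~\ref{ass}(iii), there are an index $i$ and constants $\sigma_0,\sigma_1,p>0$ such that, for all small $\delta\in(0,T/2]$, the event
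\[
\Omega_0=\big\{\sigma_0\le|\sigma^i(s,X_s)|\le\sigma_1\text{ and }|\mu^i(s,X_s)|\le\sigma_1\text{ for all }s\le\delta\big\}
\]
has probability at least $p$. Here $\sigma^i$ is the $i$-th row of $\sigma$. Fix such a $\delta$ and put
\[
\mathrm{d}U_s=\mu^i(s,X_s)\dd s+\sigma^i(s,X_s)\dd B_s.
\]
Replace each coefficient of $U$ by an admissible constant whenever it violates these bounds. This yields a process $V$ as in Lemma~\ref{lem:ball}. By the local property of stochastic integrals, integrals against $U$ and $V$ over subintervals of $[0,\delta]$ agree almost surely on $\Omega_0$.

Given $Y\in\cM(N,\kappa)$, define the error vector
\[
\mathbf e_v=(\mathbf e^1_v,\mathbf e^2_v)=\big(X^i_v-Y^i_v,\ \mu^i(v,X_v)-\mu^i(v,Y_v)\big).
\]
By orthogonality of martingale increments, the formula
\[
m_v((t',t])=\E\big|\E[\mathbf e_v|\cF_t]-\E[\mathbf e_v|\cF_{t'}]\big|^2
\]
defines a measure $m_v$ on $(0,T]$ of mass at most $\E|\mathbf e_v|^2$. Since $\mu$ is Lipschitz,
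\begin{equation}\label{eq:mass}
\int_0^Tm_v((0,T])\dd v\le C\|X-Y\|_{[0,T]}^2.
\end{equation}
For a time $t$, a past window of length $\ell$ and a future window of length $\ell'$, set
\[
D(t,\ell,\ell')^2=\int_t^{t+\ell'}m_v((t-\ell,t])\dd v.
\]
Let $s_k(\ell,\ell')$ be the singular values of the integral operator with kernel $K(u+s)$, $(u,s)\in(0,\ell')\times(0,\ell)$.

\begin{proposition}\label{prop:info}
For $0<\ell\le t\le\delta$, $0<\ell'\le T-\delta$ and $\theta>0$,
\[
\sum_k\log\Big(1+\frac{s_k(\ell,\ell')^2}{\theta}\Big)\le C\Big(N\log\Big(2+\frac\kappa{\sqrt\theta}\Big)+\frac{D(t,\ell,\ell')^2}\theta\Big).
\]
\end{proposition}

\begin{proof}
Take $G_t=1$, $\mathbb H=L^2(0,\ell')$ and $t_0=t-\ell$, and write $D=D(t,\ell,\ell')$. By \eqref{eq:SVE}, the contribution of the past to the future of $X^i$ is
\begin{align*}
F(u)&:=\xi^ig(t+u)+\int_0^tK(t+u-s)\dd U_s\\
&=\E\Big[X^i_{t+u}-\int_t^{t+u}K(t+u-r)\mu^i(r,X_r)\dd r\,\Big|\,\cF_t\Big].
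\end{align*}
The last expression with $Y$ in place of $X$ equals $\Phi(Z_t)(u)$, where
\[
\Phi(z)(u)=\int y^i\,p_t(z,t+u;\mathrm{d}y)-\int_t^{t+u}K(t+u-r)\int\mu^i(r,y)\,p_t(z,r;\mathrm{d}y)\dd r.
\]
By Definition~\ref{def:model}(ii), the map $\Phi\colon\R^N\to\mathbb H$ is $C$-Lipschitz. The difference $\Delta=F-\Phi(Z_t)$ is
\[
\Delta(u)=\E\Big[\mathbf e^1_{t+u}-\int_t^{t+u}K(t+u-r)\mathbf e^2_r\dd r\,\Big|\,\cF_t\Big].
\]
By Young's convolution inequality, $\tilde\Delta=\Delta-\E[\Delta|\cF_{t_0}]$ satisfies $\E\|\tilde\Delta\|_{\mathbb H}^2\le CD^2$. With $v(s)=K(t+\cdot-s)\in\mathbb H$, we obtain
\[
\int_{t_0}^tv\dd U=\Phi(Z_t)+\zeta+\tilde\Delta
\]
for an $\cF_{t_0}$-measurable $\zeta$. The singular values associated with $v$ in Lemma~\ref{lem:ball} are $s_k(\ell,\ell')$.

By Markov's inequality, the event
\[
\Omega_1=\Omega_0\cap\{|Z_t|\le4\kappa/p\}\cap\{\|\tilde\Delta\|^2_{\mathbb H}\le4CD^2/p\}
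\]
has probability at least $p/2$. Covering the ball of radius $4\kappa/p$ in $\R^N$, we find points $z_1,\dots,z_M$ with $M\le(1+C\kappa/\sqrt\theta)^N$ such that, on $\Omega_1$, some $\Phi(z_j)$ is within $\sqrt\theta$ of $\Phi(Z_t)$. Therefore
\[
\frac p2\exp\Big(-1-\frac{CD^2}\theta\Big)\le\sum_{j=1}^M\E\exp\Big(-\frac1{2\theta}\Big\|\int_{t_0}^tv\dd V-\Phi(z_j)-\zeta\Big\|_{\mathbb H}^2\Big).
\]
Apply Lemma~\ref{lem:ball} to each summand and take logarithms. The inequality $\log(1+ax)\ge\min(1,a)\log(1+x)$ for $a,x\ge0$ completes the proof.
\end{proof}

\subsection{From Hankel operators to exponential sums}

Let $\cH_k$ be the operator on $L^2((0,\infty);\mathbb C)$ with kernel $k(u+s)$. Its squared Hilbert--Schmidt norm is $\int_0^\infty x|k(x)|^2\dd x$. We use the theorems of Adamjan--Arov--Kre\u{\i}n and Kronecker in the following form, see \cite{AAK71} and \cite[Chapters~1 and~4]{Pel03}. If $\cH_k$ is compact and $r\in\N$, then there is a decaying exponential sum $q$ of degree at most $r$, with complex $\mathbf A,\mathbf b,\mathbf c$, such that $\cH_q$ has rank at most $r$ and $\|\cH_k-\cH_q\|_{\mathrm{op}}=s_{r+1}(\cH_k)$.

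\begin{lemma}\label{lem:AAK}
Let $k\in L^2(0,\infty)$ be real-valued with bounded support. Suppose that $\cH_k$ is within Hilbert--Schmidt distance $\rho$ of an operator of rank at most $r\in\N$. Then some real exponential sum $q$ of degree at most $4r$ satisfies $\int_0^\infty x|k(x)-q(x)|^2\dd x\le5\rho^2$.
\end{lemma}

\begin{proof}
Write $s_n=s_n(\cH_k)$. We have $\sum_{n>r}s_n^2\le\rho^2$, and hence $rs_{2r+1}^2\le\rho^2$. Take $q$ as above with degree at most $2r$. The $n$-th singular value of $\cH_k-\cH_q$ is at most $s_{2r+1}$ for every $n$, and at most $s_{n-2r}$ for $n>4r$. The squares therefore sum to at most $4rs_{2r+1}^2+\sum_{n>2r}s_n^2\le5\rho^2$. Finally, replace $q$ by its real part.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Fix $\delta<T-T'$ as above. Choose $J\le C\log(1/\eps)$ with $\|K\|_{L^2(0,2^{-J}T)}\le\eps$. For $j=0,\dots,J$ put $\ell_j=2^{-j}\delta/2$ and $\ell_j'=2^{-j}(T-\delta)$.

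\smallskip
\textit{Step 1: A good time for each scale.} Suppose that $r\in(t-\ell_j,t]$ and $v\in(t,t+\ell_j')$. Then $t\in[r,v)$ and $v-r\le2^{-j}T$. Thus, by Fubini's theorem,
\[
\int_{\delta/2}^\delta D(t,\ell_j,\ell_j')^2\dd t\le\int_0^T\!\!\int(v-r)\mathbf 1_{\{0<v-r\le2^{-j}T\}}\,m_v(\mathrm{d}r)\dd v.
\]
Choose $t_j\in[\delta/2,\delta]$ such that $D_j^2:=D(t_j,\ell_j,\ell_j')^2$ is at most its average over this interval. For $x>0$ we have $\sum_{j\ge0}2^jx\mathbf 1_{\{x\le2^{-j}T\}}\le2T$. Hence \eqref{eq:mass} gives $\sum_j2^jD_j^2\le C\eps^2$. Define
\[
\eps_j^2=D_j^2+\frac{2^{-j}\eps^2}{J+1}\quad\text{and}\quad\theta_j=\frac{\eps_j^2}{\cC}.
\]
Then
\begin{equation}\label{eq:budget}
\sum_{j=0}^J2^j\eps_j^2\le C\eps^2\quad\text{and}\quad\theta_j\ge\eps^C/\cC.
\end{equation}
In particular, $\log(2+\kappa/\sqrt{\theta_j})\le C\log(N\kappa/\eps)$ and $D_j^2/\theta_j\le\cC$. For $x_{j,k}=s_k(\ell_j,\ell_j')^2/\theta_j$, Proposition~\ref{prop:info} and the bound $s_1^2\le T\|K\|^2_{L^2(0,T)}$ yield
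\begin{equation}\label{eq:logdet}
\sum_k\log(1+x_{j,k})\le C\cC\quad\text{and}\quad\max_k\log(1+x_{j,k})\le C\log(\cC/\eps).
\end{equation}

\smallskip
\textit{Step 2: Localizing the kernel.} Fix a function $\varphi\colon\R\to[0,1]$ of Gevrey order $1+\eta$ that equals $1$ on $(-\infty,T']$ and $0$ on $[T-\delta,\infty)$. For $y\ge0$ put
\[
\chi(y)=\varphi(y)-\varphi(2y)\quad\text{and}\quad\psi(y)=1-e^{-y}.
\]
The quotient $\chi/\psi$ has the same Gevrey order and is supported in $[T'/2,T-\delta]$. Hence, on $[0,T]$,
\[
\frac{\chi(y)}{\psi(y)}=\sum_{l\in\Z}c_le^{2\pi\mathrm{i}ly/T},\qquad a_l:=(1+l^2)|c_l|\le C\exp\big(-c|l|^{1/(1+\eta)}\big).
\]
Define $k_j(x)=K(x)\chi(2^jx)/\psi(2^jx)$, which is supported in $[0,\ell_j']$. On the rectangle $(0,\ell'_j)\times(0,\ell_j)$ we have
\[
k_j(u+s)=\sum_{l\in\Z}c_l\,e^{2\pi\mathrm{i}l2^ju/T}K(u+s)\,e^{2\pi\mathrm{i}l2^js/T}.
\]
The $l$-th summand has singular values $|c_l|s_k(\ell_j,\ell_j')$. In its singular value decomposition, keep the terms with $a_l^2x_{j,k}>1$ and discard the others.

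For any $x\ge0$, at most $C\log^{1+\eta}(1+x)$ indices $l$ satisfy $a_l^2x>1$. By \eqref{eq:logdet}, the kept terms have total rank at most
\[
C\sum_k\log^{1+\eta}(1+x_{j,k})\le C\cC\log^\eta(\cC/\eps).
\]
The discarded terms have total Hilbert--Schmidt norm at most
\[
\sum_l\frac1{1+l^2}\Big(\theta_j\sum_k\min(1,a_l^2x_{j,k})\Big)^{1/2}\le C(\theta_j\cC)^{1/2}=C\eps_j.
\]

\smallskip
\textit{Step 3: Passing to the half-line.} Split $(0,\infty)^2$ into the strips $n\ell_j\le s<(n+1)\ell_j$. The kernel $k_j(u+s)$ vanishes on all but $\lceil\ell_j'/\ell_j\rceil$ of them, and this number does not depend on $j$. The shift $(u,s)\mapsto(u+n\ell_j,s-n\ell_j)$ preserves $u+s$. It maps the part of the $n$-th strip where $u+n\ell_j<\ell'_j$ into the rectangle of Step~2, and the kernel vanishes on the rest of the strip. Therefore $\cH_{k_j}$ is within Hilbert--Schmidt distance $C\eps_j$ of an operator of rank at most $C\cC\log^\eta(\cC/\eps)$. Lemma~\ref{lem:AAK} provides exponential sums $q_j$ with
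\[
\deg q_j\le C\cC\log^\eta(\cC/\eps)\quad\text{and}\quad\int_0^\infty x|k_j(x)-q_j(x)|^2\dd x\le C\eps_j^2.
\]

\smallskip
\textit{Step 4: Gluing the scales.} Let $q(x)=\sum_{j=0}^J\psi(2^jx)q_j(x)$. This is an exponential sum of degree at most $2\sum_j\deg q_j\le C\cC\log^{1+\eta}(\cC/\eps)$. On $[0,T']$ we have $\sum_{j=0}^J\chi(2^jx)=1-\varphi(2^{J+1}x)$, so that
\[
K(x)-q(x)=K(x)\varphi(2^{J+1}x)+\sum_{j=0}^J\psi(2^jx)\big(k_j(x)-q_j(x)\big).
\]
The first term has $L^2$-norm at most $\eps$ by the choice of $J$. For the second, note that
\[
\sum_j\frac{\psi(2^jx)^2}{2^jx}\le\sum_j\min\Big(2^jx,\frac1{2^jx}\Big)\le4.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:budget}, its squared $L^2$-norm is at most
\[
4\sum_j2^j\int_0^\infty x|k_j(x)-q_j(x)|^2\dd x\le C\eps^2.\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:rough} and Theorem~\ref{thm:step}}\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{thm:rough}]
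We first show that
\begin{equation}\label{eq:sv}
s_n(\delta,\delta)\ge ce^{-14\sqrt n},\qquad n\in\N.
\end{equation}
Root-exponential decay of this kind is classical, cf.\ \cite{Wid66}; we include a short proof. Let $a=1/2-H$. The unitary map $f\mapsto\big(x\mapsto(\delta e^{-x})^{1/2}f(\delta e^{-x})\big)$ turns the operator with kernel $(u+s)^{-a}$ on $L^2(0,\delta)$ into the operator $S$ on $L^2(0,\infty)$ with kernel
\[
\delta^{1-a}e^{-(1-a)(x+y)/2}\,w(x-y),\qquad w(x)=\big(2\cosh(x/2)\big)^{-a}.
\]
Euler's beta integral and Stirling's formula give
\[
\hat w(\omega)=\int_\R e^{\mathrm{i}\omega x}w(x)\dd x=\frac{|\Gamma(a/2+\mathrm{i}\omega)|^2}{\Gamma(a)}\ge ce^{-4|\omega|}.
\]
Let $f$ be a step function with step size $h$ on $[0,nh]$. The modulus of $\hat f$ is that of a $2\pi/h$-periodic function times $|\sin(\omega h/2)/(\omega h/2)|$. Hence at least the fraction $4/\pi^2$ of $\int|\hat f|^2$ lies in $\{|\omega|\le\pi/h\}$. For $\phi(x)=e^{(1-a)x/2}f(x)$, it follows that
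\[
\langle S\phi,\phi\rangle=\delta^{1-a}\langle w*f,f\rangle\ge ce^{-4\pi/h}\|f\|^2_{L^2}\ge ce^{-4\pi/h-nh}\|\phi\|_{L^2}^2.
\]
These $\phi$ form an $n$-dimensional space. Choosing $h=n^{-1/2}$ proves \eqref{eq:sv}.

Now apply Proposition~\ref{prop:info} with $t=\ell=\ell'=\delta$ and $\theta=\eps^2$. By \eqref{eq:mass}, its right-hand side is at most $CN\log(\kappa/\eps)$. By \eqref{eq:sv}, for small $\eps$ at least $c\log^2(1/\eps)$ singular values exceed $\sqrt\eps$. Each of them contributes at least $\log(1/\eps)$ to the left-hand side. This proves the lower bound.

Bayer and Breneis show that $e_n(K,T)\le Ce^{-c\sqrt n}$ for this kernel, see \cite[proof of Theorem~2.1]{BB23a} and \cite[(1.9)]{BB23b}. Together with Proposition~\ref{prop:direct}, this gives the matching upper bound.
\end{proof}

For the kernel \eqref{eq:step}, equation \eqref{eq:SVE} reads
\begin{equation}\label{eq:delay}
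X_t=\xi+\alpha U_t+(\beta-\alpha)U_{(t-\tau)^+},\qquad U_t=\int_0^t\mu(s,X_s)\dd s+\int_0^t\sigma(s,X_s)\dd B_s.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:step}(i)]
\textit{Step 1: The past and the future of $X$ are correlated in many directions.} Let $\delta=\min(\tau,T-\tau)$, $n\in\N$ and $h=\delta/n$, and write $\sigma_s=\sigma(s,X_s)$. For $k=1,\dots,n$, let $\psi_k$ equal $-h^{-1/2}$ on the left half of $I_k=[(k-1)h,kh)$, $h^{-1/2}$ on its right half, and zero elsewhere. Define $P,Q\in\R^n$ by
\[
P_k=h^{-1}\int\psi_k(t)X_t\dd t,\qquad Q_k=h^{-1}\int\psi_k(t)X_{\tau+t}\dd t.
\]
The tent functions $\omega_k(s)=h^{-3/2}\operatorname{dist}(s,\R\setminus I_k)$ have disjoint supports and satisfy $\int\omega_k^2=1/12$. Put
\[
A_k=\int\omega_k(s)\sigma_s\dd B_s,\qquad A_k'=\int\omega_k(s-\tau)\sigma_s\dd B_s.
\]
Integration by parts in \eqref{eq:delay}, and Bessel's inequality for the drift terms, give
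\[
\|P-\alpha A\|_2+\|Q-\alpha A'-(\beta-\alpha)A\|_2\le C.
\]
The function $h\sum_k\omega_k^2$ is $h$-periodic on $[0,\delta]$, is bounded by $1/4$ and has mean $1/12$. Therefore $\|A\|_2+\|A'\|_2\le C\sqrt n$, and
\[
\frac1n\E|A|^2\to\frac1{12\delta}\int_0^\delta\E\sigma_s^2\dd s>0\qquad(n\to\infty).
\]
Moreover, $\E\langle A,A'\rangle=0$. Thus $|\E\langle P,Q\rangle|\ge c_0n$ for some $c_0>0$ and all large $n$.

Define $A^\circ$ like $A$, with $\sigma_s$ replaced by $\sigma_s\mathbf 1_{\{|\sigma_s|\le\sigma_1\}}$. Taking $\sigma_1$ large makes $\|A-A^\circ\|_2/\sqrt n$ as small as we wish, uniformly in $n$. For every unit vector $e\in\R^n$, the variable $\langle A^\circ,e\rangle$ is a stochastic integral with quadratic variation at most $\sigma_1^2/12$, and so it is sub-Gaussian. Consequently, for any unit vectors $e_1,\dots,e_M$,
\begin{equation}\label{eq:subG}
\|A^\circ\|_4\le C\sqrt n,\qquad\Big\|\max_{j\le M}|\langle A^\circ,e_j\rangle|\Big\|_2\le C\sqrt{\log(2M)}.
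\end{equation}

\smallskip
\textit{Step 2: The latent state must carry this correlation.} Define $P',Q'$ from $Y$ in the same way, and take $G_\tau=1$ and $Z=Z_\tau$. Then $P'$ is $\cF_\tau$-measurable and $\E[Q'|\cF_\tau]=y(Z)$, where $y\colon\R^N\to\R^n$ has Lipschitz constant at most $\sqrt\delta/h$. Hence
\[
\E\langle P',Q'\rangle=\E\langle P',y(Z)\rangle\quad\text{and}\quad\|y(Z)\|_2\le\|Q'\|_2.
\]
Suppose that $\mathcal W_2(X,Y)<c_1n^{-1/2}$. Take a corresponding coupling of $X$ and $Y$, and extend it by the gluing lemma to $(X,B)$ and $(Y,Z)$. By Bessel's inequality, $\|P-P'\|_2$ and $\|Q-Q'\|_2$ are at most $c_1\sqrt n/\delta$. If $c_1$ is small, then $|\E\langle P',y(Z)\rangle|\ge c_0n/2$ and $\|y(Z)\|_2\le C\sqrt n$. If also $\sigma_1$ and $n$ are large, we may replace $P'$ by $\alpha A^\circ$ and obtain
\[
|\E\langle A^\circ,y(Z)\rangle|\ge cn.
\]
The event $\{|Z|>n\kappa\}$ has probability at most $1/n$. By H\"older's inequality and \eqref{eq:subG}, it contributes at most $Cn^{3/4}$ to this expectation. On its complement, $y(Z)$ is within distance one of a point from a deterministic set $\{y_1,\dots,y_M\}\subset\R^n\setminus\{0\}$ with $M\le(1+Cn^2\kappa)^N$. There we have
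\[
|\langle A^\circ,y(Z)\rangle|\le|A^\circ|+(|y(Z)|+1)\max_{j\le M}\big|\langle A^\circ,y_j/|y_j|\rangle\big|.
\]
By \eqref{eq:subG}, $cn\le Cn^{3/4}+C\sqrt{n\log(2M)}$, and so $n\le CN\log(2n\kappa)$ for large $n$. This fails for $n=\lceil C'N\log(2N\kappa)\rceil$ with a sufficiently large constant $C'$. For this $n$ we conclude that $\mathcal W_2(X,Y)\ge c_1n^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}(ii)]
Let $n\ge N\ge N_0$, $h=(T-\tau)/n$ and $t_k=kh$. We build a model with state $Z=(\xi,V,M)\in\R\times\R\times\R^{N-2}$, where $V_0=0$, $M_0=0$ and
\[
\mathrm{d}V_t=\mu(t,Y_t)\dd t+\sigma(t,Y_t)\dd B_t,\qquad Y_t=\xi+\alpha V_t+(\beta-\alpha)D_t(M_t).
\]
The registers $M$ will store the samples $V_{t_1},\dots,V_{t_n}$ to accuracy $\sqrt h$ in $O(n)$ bits. The decoder $D_t$ will recover $V_{(t-\tau)^+}$ from them. Since $\mu$ and $\sigma$ are bounded, $\|V_t-V_s\|_4\le C|t-s|^{1/2}$ however $M$ and $D$ are defined.

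\smallskip
\textit{Step 1: The code.} For shifts $\theta_k\in[0,1]$, chosen below, put $x_k=\lfloor V_{t_k}/\sqrt h+\theta_k\rfloor$ and $x_0=0$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$, and let $b_k=4^{\nu(k)+1}$. We store only the residues $x_k\bmod b_k$.

Let $k'=k-2^{\nu(k)}$. Either $k'=0$ or $\nu(k')>\nu(k)$, in which case $b_k$ divides $b_{k'}$. So the stored residues determine the representative $d_k\in(-b_k/2,b_k/2]$ of $\Delta_k=x_k-x_{k'}$ modulo $b_k$. Define $\hat x_0=0$ and $\hat x_k=\hat x_{k'}+d_k$. We have $d_k=\Delta_k$ if $|\Delta_k|<b_k/2$, and $|d_k|\le|\Delta_k|$ always. Thus
\[
\|d_k-\Delta_k\|_2\le4\|\Delta_k\|_4^2/b_k\le C2^{-\nu(k)}.
\]
The values of $\nu$ along the chain $k,k',k'',\dots$ are distinct. Hence $\|\hat x_k-x_k\|_2\le C$ and
\begin{equation}\label{eq:code}
\|\sqrt h\,\hat x_k-V_{t_k}\|_2\le Cn^{-1/2}.
\end{equation}

\smallskip
\textit{Step 2: Writing.} Split $\{1,\dots,n\}$ into $N-2$ blocks $I_i$ of at most $r=\lceil n/(N-2)\rceil$ consecutive integers. Since $\sum_{k\in I_i}\nu(k)\le r+\log_2n$, we have
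\[
\prod_{k\in I_i}b_k\le R:=16^rn^2.
\]
For $k\in I_i$, let $w_k=\prod_{j\in I_i,\,j<k}b_j$. Choose $f_k\colon\R\to[0,b_k-1]$ with Lipschitz constant $b_kn^3$ such that $f_k(x)=\lfloor x\rfloor\bmod b_k$ whenever $\operatorname{dist}(x,\Z)\ge n^{-3}$. With $h'=hn^{-9}$, set
\[
\mathrm{d}M^i_t=\sum_{k\in I_i}\frac{w_k}{h'}\mathbf 1_{[t_k,t_k+h']}(t)\,f_k\big(V_t/\sqrt h+\theta_k\big)\dd t.
\]

\smallskip
\textit{Step 3: Reading.} Let $k(t)=\lfloor(t-\tau)^+/h\rfloor$. For $N_0$ large we have $rh\le\tau/2$. Then every register whose block meets $\{1,\dots,k(t)\}$ is constant from time $t-\tau/2$ on. The function $D_t$ will depend only on these registers.

An integer $\sum_{k\in I_i}w_k\rho_k$ with $\rho_k\in\{0,\dots,b_k-1\}$ determines its digits $\rho_k$. At points where all the relevant registers have this form, let $D_t$ be the value $\sqrt h\,\hat x_{k(t)}$ computed from the digits, truncated to $[-\sqrt n,\sqrt n]$. Distinct such points are at distance at least one. Hence $D_t$ extends to a $2\sqrt n$-Lipschitz function of these registers that is bounded by $\sqrt n$. It does not depend on the shifts $\theta_k$. The resulting SDE has Lipschitz coefficients and thus a unique strong solution.

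\smallskip
\textit{Step 4: The error.} The law of $V_{t_k}$ depends only on $\theta_1,\dots,\theta_{k-1}$. By averaging over $[0,1]$, we can choose the $\theta_k$ successively so that
\[
\bP\big(\operatorname{dist}(V_{t_k}/\sqrt h+\theta_k,\Z)<2n^{-3}\big)\le4n^{-3}.
\]
By Doob's inequality, $V$ moves by more than $\sqrt h\,n^{-3}$ during $[t_k,t_k+h']$ with probability at most $Cn^{-3}$. So, outside an event $\Omega'$ of probability at most $Cn^{-2}$, the $i$-th register ends at $\sum_{k\in I_i}w_k(x_k\bmod b_k)$ for every $i$.

Write $s=(t-\tau)^+$. The truncation changes $V_s$ by at most $V_s^2/\sqrt n$. The event $\Omega'$ contributes at most $\sqrt n\,\bP(\Omega')^{1/2}+\|V_s\|_4\bP(\Omega')^{1/4}$ to the $L^2$-error of the decoder. Together with \eqref{eq:code}, this gives
\[
\sup_t\|D_t(M_t)-V_{(t-\tau)^+}\|_2\le Cn^{-1/2}.
\]
Thus $Y$ solves \eqref{eq:delay} up to an additive error of this size. Gr\"onwall's lemma yields $\sup_t\|X_t-Y_t\|_2\le Cn^{-1/2}$.

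\smallskip
\textit{Step 5: The condition number.} Consider two solutions started at the same time from arbitrary points of $\R^N$, and let $\Delta$ denote their difference. For $v\in[s,s+\tau/2]$, the decoder $D_v$ uses only registers that are constant after time $s$. Hence $|\Delta D_v|\le2\sqrt n\,|\Delta Z_s|$, and Gr\"onwall's lemma gives $\|\Delta V_v\|_2\le C\sqrt n\,\|\Delta Z_s\|_2$. Since $w_kb_k\le R$, the equation for $M$ then yields
\[
\|\Delta Z_v\|_2\le CRn^5\|\Delta Z_s\|_2.
\]
Iterating over at most $2T/\tau+1$ such intervals and applying the readout, we may take $G_t=(CRn^5)^{2T/\tau+2}$. Moreover, $\E|Z_t|\le C+NR$. Therefore
\[
\log\big(G_t\E|Z_t|\big)\le C_1(n/N+\log n)
\]
for some constant $C_1\ge1$. Choose $n=\lfloor N\log\kappa/(2C_1)\rfloor$. If $\kappa\ge N^{A_0}$ with $A_0$ large, then $n\ge N$ and the right-hand side is at most $\log\kappa$. Thus $Y\in\cM(N,\kappa)$, and its error is at most $C(N\log\kappa)^{-1/2}$.
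\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}(iii)]
This is the classical linear argument, cf.\ \cite{GLP90}. Let $\delta=\min(\tau,T'-\tau)$. For $u,s\in(0,\delta)$,
\[
K(\tau-u+s)-\alpha=(\beta-\alpha)\mathbf 1_{\{s>u\}}.
\]
The singular values of this kernel are $|\beta-\alpha|\delta/(\pi(k-1/2))$, $k\in\N$. If $q$ is an exponential sum of degree at most $n$, then the kernel $q(\tau-u+s)-\alpha$ has rank at most $n+1$. The Eckart--Young theorem gives
\[
\delta\|K-q\|^2_{L^2(0,T')}\ge c\sum_{k>n+1}k^{-2}\ge c/n.\qedhere
\]
\end{proof}

\end{document}
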